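# Real-Time Privacy Under Hard Distortion Constraints and the Zero-Error Feedback Capacity of Finite-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the release of a data stream in real time. Each output is disclosed before the next input is seen, and the disclosed stream must satisfy a hard distortion constraint with probability one. Privacy is measured by maximal $\alpha$-leakage. When the data may react to earlier outputs, we determine the optimal tradeoff for every constraint and show that it is the same for all $\alpha$. For finite-state constraints, its rate equals the zero-error feedback capacity of the channel defined by the constraint, whenever that capacity is positive. This extends Shannon's 1956 theorem from memoryless channels to all finite-state channels, with the state hidden from both terminals, and we prove that this capacity is computable. When the data do not react, the tradeoff does depend on $\alpha$: its rate is computable for $\alpha>1$ and uncomputable for $\alpha=1$. We also give a sharp form of the invariance in $\alpha$ for average distortion, and an exact solution for running counts and for smart meters with a battery.

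**Index Terms.** Privacy-utility tradeoff, maximal $\alpha$-leakage, hard distortion, zero-error capacity, feedback, finite-state channel.

## I. Introduction

Smart meters, packet shapers and running statistics disclose data while the data are still being produced. Their fidelity requirements are often absolute: a battery cannot overflow, and a published count must stay within its advertised margin. The privacy mechanism must meet such a requirement without knowing what comes next.

Liao, Kosut, Sankar and Calmon [1], [2] found the privacy-utility tradeoff (PUT) under a hard distortion constraint when the whole dataset is available in advance. They showed that neither the optimal mechanism nor the tradeoff depends on the order $\alpha>1$ of maximal $\alpha$-leakage, a family that includes maximal leakage [3]. They asked whether this invariance survives for average distortion and for richer data models. For streams, Li, Khisti and Mahajan [4] minimized the mutual information of a real-time battery policy for i.i.d. demand. Arrieta, Esnaola and Effros [5] obtained distribution-free guarantees from the block codes of Ahlswede and Kaspi [6], which look ahead within each block.

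The batch tradeoff of [1] is given by the same expression as Shannon's zero-error feedback capacity of a memoryless channel [7], [8], [9]. For channels with memory, that capacity is known when both terminals observe the state [10], for finite-state additive noise [11], and for particular channels such as the trapdoor channel [12]. To our knowledge, no capacity theorem or algorithm has been available for general finite-state channels.

We solve the real-time privacy problem and this capacity problem together, and show that:

1. For data that may react to earlier outputs, one explicit mechanism is optimal for all $\alpha\in[1,\infty]$, under any hard constraint. Under average distortion the invariance holds up to the sharp factor $\alpha/(\alpha-1)$.
2. The zero-error feedback capacity of every finite-state channel is either zero or the optimal leakage rate, and it is computable.
3. For data that do not react, the invariance fails. The optimal rate under finite-state constraints is computable for $\alpha>1$, but not for $\alpha=1$.
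4. Real-time operation costs nothing in rate for additive distortion. For running binary counts with a wide margin, it nearly doubles the leakage.

Sec. II defines the leakage measures. Sec. III solves the PUT problem, and Sec. IV treats finite-state constraints and zero-error capacity. Sec. V works out running types and batteries. Proofs are in the appendices.

## II. Maximal $\alpha$-Leakage of Real-Time Mechanisms

The alphabets $\mathcal X,\mathcal Y$ are finite and logarithms are natural. We write $x=x^n$ and $y=y^n$ for the original and disclosed streams.

**Definition 1.** A *real-time mechanism* is a channel of the form
$$W_x(y)=\prod_{t=1}^n W(y_t\mid x^t,y^{t-1}).$$
A *strategy* $\sigma$ is a sequence of maps $x_t=\sigma_t(y^{t-1})$. We write $\sigma(y)$ for the resulting input sequence, and $W_\sigma(y)=W_{\sigma(y)}(y)$ for the output distribution.

Equivalently, $W$ is real-time if the law of $Y^t$ depends only on $x^t$, so these mechanisms form a convex set. Strategies are the code-functions of feedback communication [13]. Here they model data that react to what has been disclosed.

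Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_y P(y)^\alpha Q(y)^{1-\alpha}$, extended by continuity to $\alpha=1$ and $\alpha=\infty$.

**Definition 2.** The *maximal $\alpha$-leakage* of $W$ and its *adaptive* version are
$$\mathcal L_\alpha(W)=\min_Q\max_x D_\alpha(W_x\|Q),\qquad \mathcal L^{\rm ad}_\alpha(W)=\min_Q\max_\sigma D_\alpha(W_\sigma\|Q).$$

Rényi capacity equals Rényi radius [14]. Hence, for $\alpha>1$, $\mathcal L_\alpha$ is the measure of [1], [2] for data of full support. For $\alpha=1$ it is the mutual information under the worst prior, whereas [1] fixes a prior. Likewise, $\mathcal L^{\rm ad}_1$ is the largest directed information $I(X^n\to Y^n)$ [13].

Both measures are nondecreasing in $\alpha$. Every input sequence is a strategy, and $W_\sigma(y)$ is always an entry of $W$, so
$$\mathcal L_\alpha\le\mathcal L_\alpha^{\rm ad}\le\mathcal L^{\rm ad}_\infty=\mathcal L_\infty. \tag{1}$$

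Our basic construction is a game version of Doob's $h$-transform. Given $c:\mathcal X^n\times\mathcal Y^n\to[0,\infty)$, set $h_n=c$ and
$$h_{t-1}(x^{t-1},y^{t-1})=\min_{x_t}\sum_{y_t}h_t(x^t,y^t),\qquad W(y_t\mid x^t,y^{t-1})=\frac{h_t(x^t,y^t)}{\sum_{y'}h_t(x^t,y^{t-1}y')}. \tag{2}$$
Where the denominator vanishes, the conditional law is arbitrary.

**Lemma 1.** If $\sum_y c(\sigma(y),y)\ge1$ for every strategy $\sigma$, then the mechanism (2) satisfies $W_x(y)\le c(x,y)$ for all $x,y$.

## III. Privacy-Utility Tradeoff in Real Time

A hard constraint is a set $\mathcal G\subset\mathcal X^n\times\mathcal Y^n$, such as $\{d(x,y)\le D\}$ for an arbitrary function $d$. A mechanism is *feasible* if $W_x(y)>0$ implies $(x,y)\in\mathcal G$. We assume that a feasible real-time mechanism exists. Let $\mathrm{PUT}_\alpha$ and $\mathrm{PUT}^{\rm ad}_\alpha$ be the minima of $\mathcal L_\alpha$ and $\mathcal L_\alpha^{\rm ad}$ over all such mechanisms. Define
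$$B(\sigma)=\{y:(\sigma(y),y)\in\mathcal G\},\qquad q^\star=\max_Q\min_\sigma Q(B(\sigma)), \tag{3}$$
and let $Q^\star$ attain the maximum. The next theorem and Lemma 1 are proved in Appendix A.

**Theorem 1.** For every hard constraint and every $\alpha\in[1,\infty]$,
$$\mathrm{PUT}^{\rm ad}_\alpha=\mathrm{PUT}_\infty=-\log q^\star .$$
The mechanism (2) with $c(x,y)=Q^\star(y)\mathbf 1\{(x,y)\in\mathcal G\}/q^\star$ is optimal for all these measures.

For $n=1$ and $\alpha>1$ this is the tradeoff of [1]. The mechanism of [1], applied to strategies, would need to know the entire strategy. Theorem 1 attains the same leakage from the inputs seen so far.

**Remark 1.** Without adaptivity the invariance fails. Let $n=2$, $\mathcal X=\{0,1\}^2$ and $\mathcal Y=\{0,1\}$. Write $x_2=(b,u)$, and require $y_2=u$ whenever $y_1=b$. For $1<\alpha<\infty$,
$$\mathrm{PUT}_\alpha=\frac1{\alpha-1}\log\frac{1+2^{\alpha-1}}2,$$
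which increases strictly from $\frac12\log2$ to $\log 2$.

To see this, fix $x_1$. The problem is invariant under flipping the pair $(y_1,b)$ and under flipping the pair $(y_2,u)$. Since $\sum P^\alpha Q^{1-\alpha}$ is jointly convex, we may take $Q$ uniform and $y_1$ a fair bit. It is then best to make $y_2$ a fair bit whenever it is unconstrained, which gives the formula.

The next result, proved in Appendix B, answers the question of [1] about average distortion. Fix a data distribution and a nonnegative distortion function. Let $\mathrm{Dist}_\alpha(L)$ be the least expected distortion subject to $\mathcal L^{\rm ad}_\alpha\le L$. Throughout, $\beta=\alpha/(\alpha-1)$, with $\beta=1$ for $\alpha=\infty$.

**Theorem 2.** Let $1<\alpha<\infty$. For every real-time mechanism $W$ there is a real-time mechanism $W'$ with
$$\mathcal L_\infty(W')\le\mathcal L_\alpha^{\rm ad}(W)\qquad\text{and}\qquad W'_x(y)\le\beta\,W_x(y)\ \text{ for all }x,y.$$
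Consequently,
$$\mathrm{Dist}_\alpha(L)\le \mathrm{Dist}_\infty(L)\le\beta\,\mathrm{Dist}_\alpha(L).$$
The factor $\beta$ cannot be reduced, even for one fair bit under Hamming distortion.

Batch disclosure is the case $n=1$, where $\mathcal L^{\rm ad}_\alpha=\mathcal L_\alpha$. The theorem is related to the smoothing of Rényi entropies [15], but it gives up no leakage and respects causality.

For additive distortion, the optimal rate has a single-letter form. Let $R(P,D)$ be the rate-distortion function of a distribution $P$ on $\mathcal X$, and let $\bar R=\max_PR(P,D)$.

**Theorem 3.** Let $d:\mathcal X\times\mathcal Y\to[0,\infty)$ and $D>\max_x\min_y d(x,y)$. For the constraint $\sum_t d(x_t,y_t)\le nD$ and every $\alpha\in[1,\infty]$,
$$n\bar R\le \mathrm{PUT}_\alpha\le\mathrm{PUT}_\infty\le n\bar R+O(n^{2/3}\log n).$$

The lower bound also holds for batch mechanisms, and $\bar R$ is the rate in Berger's source coding game [16]. Seeing the future therefore does not reduce the leakage rate. The proof, in Appendix C, uses a virtual queue as in [17].

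## IV. Finite-State Constraints and Zero-Error Feedback Capacity

**Definition 3.** A *finite-state constraint* consists of a finite set $\mathcal S$ and a partial map $g:\mathcal S\times\mathcal X\times\mathcal Y\to\mathcal S$. For each $(s,x)$, the value $g(s,x,y)$ must be defined for at least one $y$. From an initial state $s_0=s$, a pair of streams is admissible if $s_t=g(s_{t-1},x_t,y_t)$ is defined for all $t\le n$.

We write $\mathrm{PUT}_\alpha(n,s)$ for the tradeoff, and $\rho_\alpha(s)=\lim_n\mathrm{PUT}_\alpha(n,s)/n$ when the limit exists. The following theorem, proved in Appendix D, needs no connectivity or mixing assumption.

**Theorem 4.**

(a) For $\alpha\in(1,\infty]$, the limit $\rho_\alpha(s)$ exists for every finite-state constraint and every $s$. If $\alpha$ is rational or infinite, an algorithm computes it to any prescribed accuracy.

(b) Given a constraint, a state $s$ and an integer $K$, it is undecidable whether $\rho_\infty(s)\ge\log K$.

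(c) No algorithm approximates $\rho_1(s)$ to within $1/3$ bit, even when the limit is promised to exist.

By (b), the linear program that solves the memoryless case has no finite counterpart that can be constructed from the constraint. Part (c) parallels the uncomputability of the ordinary capacity of channels with memory [18]. Here the channel is not given but chosen by the designer.

Now let $p(y,\theta'\mid x,\theta)$ be a finite-state channel with state set $\Theta$. For nonempty $A\subset\Theta$ put
$$g(A,x,y)=\{\theta':p(y,\theta'\mid x,\theta)>0\text{ for some }\theta\in A\},$$
undefined when this set is empty. This is a finite-state constraint whose states are the nonempty subsets of $\Theta$. Starting from $A$, it admits exactly the pairs $(x,y)$ that can occur when the initial channel state lies in $A$.

A zero-error feedback code is a family of strategies $\sigma_1,\dots,\sigma_M$ whose sets $B(\sigma_i)$ are pairwise disjoint. Neither terminal observes the state. Let $M_n(A)$ be the largest such $M$. The *zero-error feedback capacity*, for an unknown initial state, is
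$$C_{0F}=\lim_n\tfrac1n\log M_n(\Theta).$$
Our main result is proved in Appendix E.

**Theorem 5.** For every finite-state channel, exactly one of the following holds, and it is decidable which.

(a) $M_n(\Theta)=1$ for all $n$, so $C_{0F}=0$.

(b) $M_n(\Theta)\ge2$ for some $n$. In this case, for every nonempty $A\subset\Theta$,
$$\mathrm{PUT}_\infty(n,A)-O(\log n)\le\log M_n(A)\le\mathrm{PUT}_\infty(n,A).$$

In case (b),
$$C_{0F}=\rho_\infty(\Theta)=\lim_{n\to\infty}\frac1n\min_W\max I(X^n\to Y^n). \tag{4}$$
The minimum is over all causal channels that use only input-output pairs possible under $p$, and the maximum is over causal input laws. In both cases $C_{0F}$ can be computed from $p$ to any prescribed accuracy.

For a channel with one state, these are Shannon's dichotomy [7] and the minimum-capacity formula of [7], [8].

## V. Example: Hard Distortion for Running Types

The example in [1] requires the numbers of ones in two binary datasets to differ by at most $m$. Its streaming version imposes this on every prefix:
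$$\Big|\sum_{i\le t}(x_i-y_i)\Big|\le m\qquad\text{for all }t\le n. \tag{5}$$

More generally, let $\mathcal X=\mathcal Y=\{0,\dots,a\}$. Starting from a known level $s_0$, require
$$s_t=s_{t-1}+x_t-y_t\in\{1,\dots,N\}.$$
This describes a smart meter with a battery of $N$ levels [4], [5]. Constraint (5) is the case $a=1$, $N=2m+1$, $s_0=m+1$. As a channel, the case $a=1$ is the binary permuting channel with $N-1$ stored symbols [6].

Define $V_0(k)=1$ for $1\le k\le N$, and
$$\tilde V_t(\ell)=\min\Big\{\sum_iV_t(k_i):\ \sum_ik_i\ge\ell,\ 1\le k_i\le N\Big\},\qquad V_{t+1}(k)=\tilde V_t(k+a), \tag{6}$$
with $\tilde V_t(0)=0$. Let $z(K)>1$ be the solution of
$$z^{-\lfloor (K+1)/2\rfloor}+z^{-\lceil (K+1)/2\rceil}=1 .$$

**Theorem 6.** For all $a$, $N$, $s_0$ and $n$,
$$\mathrm{PUT}_\infty(n,s_0)=\log V_n(1)=\log M_n(s_0),$$
and a deterministic mechanism is optimal. If $N\ge a$, then
$$\log z(\lceil N/a\rceil)\le\rho_\infty\le\log z(\lfloor N/a\rfloor).$$
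In particular, $\rho_\infty=\log z(N/a)$ whenever $a$ divides $N$.

The proof is in Appendix F. For (5), the optimal rate is exactly $1/(m+1)$ bits per sample. It is attained by letting the interval of possible counts grow to $2m+2$ points and then revealing which half contains the true count. With lookahead, the optimal rate is $1/(2m+1)$ bits [5], [6].

For $a=1$ and $N=2$, the numbers $V_n(1)$ are the Fibonacci numbers and $z(2)$ is the golden ratio. This recovers the zero-error feedback capacity of the trapdoor channel [12]. Theorem 6 gives it for any number of stored symbols.

## VI. Conclusion

The invariance in $\alpha$ found in [1] extends to real-time disclosure when the data may react to past outputs, and to average distortion up to a sharp factor. It fails for data that do not react. The real-time tradeoff also determines the zero-error feedback capacity of every finite-state channel and makes it computable.

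Three problems remain open. The algorithm of Theorem 4 is not efficient. We do not determine $\mathrm{PUT}_\alpha$ under (5) for finite $\alpha$ and non-reacting data. Finally, in case (a) of Theorem 5, we do not determine the capacity when the initial state is known.

## Appendix

### A. Proof of Lemma 1 and Theorem 1

Let $\sigma$ choose the minimizing $x_t$ in (2) at each step. The earlier inputs are themselves functions of the earlier outputs, so this is a strategy. It satisfies $h_0=\sum_yc(\sigma(y),y)\ge1$.

Let $w_t$ be the product of the first $t$ conditional probabilities of $W$ along a pair $(x,y)$. We show by induction that $w_t\le h_t$, starting from $w_0=1\le h_0$. If $w_{t-1}=0$, there is nothing to prove. Otherwise the denominator in (2) is at least $h_{t-1}\ge w_{t-1}>0$, so $w_t\le h_t$. The case $t=n$ is Lemma 1.

If $W$ is feasible, then $W_\sigma$ is supported on $B(\sigma)$. In particular these sets are nonempty, so $q^\star>0$. By data processing,
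$$D_\alpha(W_\sigma\|Q)\ge-\log Q(B(\sigma)),$$
and hence $\mathcal L_\alpha^{\rm ad}(W)\ge-\log q^\star$.

Conversely, the function $c$ in Theorem 1 satisfies the hypothesis of Lemma 1 by (3). The resulting mechanism is feasible and obeys $W_x\le Q^\star/q^\star$. Thus $\mathcal L_\infty(W)\le-\log q^\star$, and (1) completes the proof. ∎

### B. Proof of Theorem 2

Let $L=\mathcal L_\alpha^{\rm ad}(W)$, attained by $Q$, and put
$$c(x,y)=\min\{\beta W_x(y),\,e^LQ(y)\}.$$
Fix $\sigma$. Let $E=\{y:\beta W_\sigma(y)>e^LQ(y)\}$ and $b=W_\sigma(E)$. Hölder's inequality gives
$$b\le\Big(\sum_yW_\sigma(y)^\alpha Q(y)^{1-\alpha}\Big)^{1/\alpha}Q(E)^{1/\beta}\le\big(e^LQ(E)\big)^{1/\beta}.$$
Therefore
$$\sum_yc(\sigma(y),y)=\beta(1-b)+e^LQ(E)\ge\beta(1-b)+b^\beta\ge1,$$
where the last step uses the convexity of $b^\beta$. Lemma 1 yields $W'\le c$, which has both required properties. The bounds on $\mathrm{Dist}$ follow from this and (1).

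For sharpness, take one fair bit and a binary symmetric channel with crossover probability $\delta\to0$. Its $\alpha$-leakage is at most
$$L=\log2+\frac{\log\big((1-\delta)^\alpha+\delta^\alpha\big)}{\alpha-1}=\log2-\beta\delta+o(\delta),$$
so $\mathrm{Dist}_\alpha(L)\le\delta$. Any mechanism with $W'_x\le e^LQ$ reproduces the bit with probability at most $e^L/2$. Hence $\mathrm{Dist}_\infty(L)\ge\beta\delta-o(\delta)$. ∎

### C. Proof of Theorem 3

For i.i.d. inputs with law $P$, the rate-distortion converse gives $I(X^n;Y^n)\ge nR(P,D)$. This proves the lower bound.

For the upper bound, let $D_0=\max_x\min_yd(x,y)$ and $\Lambda=\log|\mathcal Y|/(D-D_0)$. For each $\lambda\ge0$ we choose a one-letter channel $W^\lambda$ and a distribution $Q^\lambda$ such that
$$\log\frac{W^\lambda(y|x)}{Q^\lambda(y)}\le\bar R-\lambda\big(d(x,y)-D\big)\qquad\text{whenever }W^\lambda(y|x)>0. \tag{7}$$

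For $\lambda\ge\Lambda$, let $W^\lambda$ output a minimizer of $d(x,\cdot)$ and let $Q^\lambda$ be uniform. Then (7) follows from $\log|\mathcal Y|\le\lambda(D-D_0)$.

For $\lambda<\Lambda$, the minimax theorem and the variational formula for mutual information give
$$\min_Q\max_x\Big[-\log\sum_yQ(y)e^{-\lambda d(x,y)}\Big]=\max_P\min_{P_{Y|X}}\big[I(X;Y)+\lambda\,\mathbb E d(X,Y)\big]\le\bar R+\lambda D .$$
Take $Q^\lambda$ to be a minimizer and $W^\lambda(y|x)\propto Q^\lambda(y)e^{-\lambda d(x,y)}$. Then (7) holds again.

Split time into $K=\lceil n/k\rceil$ blocks of length at most $k=\lceil n^{1/3}\rceil$. Let $\eta=n^{-2/3}$, $\Delta=\max|d-D|$ and $Z_1=\Lambda/\eta+k\Delta$. In block $b$, apply $W^{\lambda_b}$ letter by letter with $\lambda_b=\eta Z_b$. Then update
$$\delta_b=\sum_{t\in\text{block }b}\big(d(x_t,y_t)-D\big),\qquad Z_{b+1}=\max\{0,Z_b+\delta_b\}.$$

If $Z_b\ge\Lambda/\eta$, then $\delta_b\le0$. By induction, $Z_b\le Z_1$ for all $b$. Since $Z_{K+1}\ge Z_1+\sum_b\delta_b$, we get $\sum_b\delta_b\le0$, so the mechanism is feasible.

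Summing the inequalities $Z_{b+1}^2\le(Z_b+\delta_b)^2$ gives
$$-\sum_b\lambda_b\delta_b\le\tfrac\eta2\big(Z_1^2+Kk^2\Delta^2\big)=O(n^{2/3}).$$
Together with (7), this shows that $W_x(y)$ is at most $e^{n\bar R+O(n^{2/3})}$ times the probability of $y$ under the product law with factors $Q^{\lambda_b}$.

Each $Z_b$ equals $0$ or $Z_1$ plus a sum determined by the joint type of one segment. It therefore lies in a fixed set of at most $2(n+1)^{|\mathcal X||\mathcal Y|}$ values. Let $Q$ be the average of the product laws over all sequences of $K$ such values. Then $\log(W_x(y)/Q(y))\le n\bar R+O(n^{2/3})+O(K\log n)$, as required. ∎

### D. Proof of Theorem 4

**Part (a).** Write $L_n(s)=\mathrm{PUT}_\alpha(n,s)$, and fix a block length $k$. Consider a feasible $k$-step mechanism $W$ from $s$, a distribution $Q$ on $\mathcal Y^k$, an input $x\in\mathcal X^k$ and a state $s'$. Let $E$ be the set of outputs $y$ with $W_x(y)>0$ that lead to $s'$. When $E$ is nonempty, define
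$$r(W,Q,x,s')=\frac1{\alpha-1}\log\sum_{y\in E}W_x(y)^\alpha Q(y)^{1-\alpha}.$$
For $\alpha=\infty$, use $\log\max_{y\in E}W_x(y)/Q(y)$. For $v:\mathcal S\to\mathbb R$, put
$$(Tv)(s)=\inf_{W,Q}\ \max_{x,s':\,E\ne\emptyset}\big[r(W,Q,x,s')+v(s')\big].$$

*Step 1: cutting the stream.* We claim that
$$TL_m\le L_{k+m}\le TL_m+\beta\log|\mathcal S|. \tag{8}$$

For the upper bound, run $W$ and then an optimal $m$-step mechanism for the state $s'$ that is reached. Let $Q^{s'}$ be the reference distribution of that mechanism. Use the reference
$$Q\otimes\frac1{|\mathcal S|}\sum_{s'}Q^{s'}.$$
The mixture costs at most $\log|\mathcal S|$. Replacing the sum over $s'$ by its largest term costs at most $\log|\mathcal S|/(\alpha-1)$. These add up to $\beta\log|\mathcal S|$.

For the lower bound, take an optimal pair $(W,Q)$ for $k+m$ steps. Let $(W^1,Q^1)$ be its marginals on the first $k$ steps, and fix $x,s'$ with $E\neq\emptyset$. For $y\in E$, let $W^y$ and $Q^y$ be the conditional mechanism and reference distribution for the last $m$ steps.

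Average these with weights proportional to $W^1_x(y)^\alpha Q^1(y)^{1-\alpha}$, obtaining $\bar W$ and $\bar Q$. For $\alpha=\infty$, put all the weight on a maximizer of $W^1_x/Q^1$ in $E$. The mechanism $\bar W$ is real-time and feasible from $s'$. Hence some $x'$ satisfies $D_\alpha(\bar W_{x'}\|\bar Q)\ge L_m(s')$.

Now discard the outputs whose prefix lies outside $E$, and use the joint convexity of $\sum P^\alpha Q^{1-\alpha}$. This gives
$$D_\alpha(W_{xx'}\|Q)\ge r(W^1,Q^1,x,s')+L_m(s').$$
For $\alpha=\infty$ the same inequality is immediate. Maximizing over $x$ and $s'$ proves (8).

*Step 2: a finite set of choices.* Let $G=2k|\mathcal Y|^2$. Restrict $W$ to conditional probabilities that are multiples of $1/G$. Restrict $Q$ to entries that are positive multiples of $1/(2|\mathcal Y|^k)$.

Given any $W$, round each conditional law down to the grid and give the leftover mass to its most likely letter. No conditional probability grows by more than the factor $1+1/(2k)$, so the result satisfies $W'\le2W$. Given any $Q$, round $Q/2$ up to the grid and distribute the leftover mass. The result satisfies $Q'\ge Q/2$. These changes only shrink the sets $E$, and they increase $r$ by at most $(\beta+1)\log2$.

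For each restricted pair, replace $r$ by an integer in $[r,r+2]$. Such an integer can be computed when $\alpha$ is rational or infinite. The resulting operator $\hat T$ satisfies
$$Tv\le\hat Tv\le Tv+4\beta.$$
It is monotone and commutes with the addition of constants. Iterating (8) from $L_0=0$ gives
$$|L_{jk}(s)-(\hat T^j0)(s)|\le j\beta(\log|\mathcal S|+4). \tag{9}$$

*Step 3: a mean-payoff game.* The number $(\hat T^j0)(s)$ is the value of $j$ rounds of a finite game of perfect information with integer payoffs. In each round the minimizer picks $(W,Q)$, and the maximizer picks $(x,s')$. In any such game, the $j$-round value divided by $j$ converges to a rational number that can be computed from the game [19], [20]. Call it $\nu_k(s)$.

Truncating a mechanism, or extending it by one admissible step, shows that
$$L_n\le L_{n+1}\le L_n+\log|\mathcal Y|. \tag{10}$$
By (9) and (10), every limit point of $L_n(s)/n$ lies within $\beta(\log|\mathcal S|+4)/k$ of $\nu_k(s)/k$. Since $k$ is arbitrary, the limit exists and can be computed to any accuracy.

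The next two parts simulate a random transition by adding an input symbol to an output symbol modulo an integer. This device is familiar from games [21].

**Part (b).** Blondel and Tsitsiklis [22] proved that it is undecidable whether a finite set of nonnegative rational matrices has joint spectral radius at most $1$. Adjoining the identity matrix does not change the answer. After doing so, divide all matrices by an integer $K$ large enough to make them substochastic. Call the results $A_j$, and let $H$ be a common denominator of their entries.

Choose partial maps $\phi_j$ such that $\phi_j(i,w)=i'$ for exactly $HA_j(i,i')$ values $w\in\mathbb Z_H$. Use inputs $x\in\mathbb Z_H$, outputs $(j,z)$ with $z\in\mathbb Z_H$, and
$$g(i,x,(j,z))=\phi_j(i,x+z).$$
The adjoined matrix ensures that an admissible output always exists. We claim that, from state $i$,
$$q^\star=\max_{j_1,\dots,j_n}(A_{j_1}\cdots A_{j_n}\mathbf 1)_i .$$

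For one inequality, let $Q$ use a maximizing index sequence and i.i.d. uniform $z_t$. Under every strategy, the sums $x_t+z_t$ are then i.i.d. uniform. For the other inequality, draw the inputs i.i.d. uniform. For every fixed output sequence, the sums are again i.i.d. uniform.

It follows that the original joint spectral radius is at most $1$ if and only if $\rho_\infty(i)\ge\log K$ for all $i$.

**Part (c).** Take a probabilistic finite automaton with rational transition probabilities. Let $\mathrm{val}$ be the supremum of its acceptance probabilities over all words. It is undecidable whether $\mathrm{val}>0.9$ or $\mathrm{val}\le0.1$, even given that one of the two holds [23]. Represent the transition on letter $e$ as $\phi_e(i,w)$, with $w$ uniform on $\mathbb Z_H$.

Inputs are triples $(e,w,u)$, where $e$ is a letter or a stop symbol, $w\in\mathbb Z_H$, and $u$ is a bit. Outputs are pairs $(z,v)$, where $z\in\mathbb Z_H$ and $v$ is a bit. The constraint evolves as follows.

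- The first step moves to $(i_0,z)$, where $i_0$ is the automaton's initial state and $z$ is the current output.
- From $(i,z)$, a letter $e$ and an output $(z',v)$ lead to $(\phi_e(i,z+w),z')$.
- From $(i,z)$, the stop symbol leads to an absorbing state, *copy* if $i$ is accepting and *free* otherwise.
- In *copy* we require $v=u$. There are no other restrictions.

Consider the mechanism that outputs independent uniform symbols, except that it sets $v=u$ in *copy*. On any fixed input, it reaches *copy* with probability at most $\mathrm{val}$. Taking $Q$ uniform gives $\mathrm{PUT}_1\le n\,\mathrm{val}\log2$.

Conversely, fix a word of length $k$ that is accepted with probability $p$. Feed this word after the first step, followed by the stop symbol, with all $w_t$ and $u_t$ i.i.d. uniform. Each $z_t$ is chosen before $w_{t+1}$ is seen. Thus every real-time mechanism reaches *copy* with probability exactly $p$.

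Let $j=k+2$ and $U=(u_{j+1},\dots,u_n)$. The vector $U$ is independent of $(X^j,Y^j)$, which determines whether *copy* is reached. Hence
$$I(X^n;Y^n)\ge I(U;Y^n\mid X^j,Y^j)\ge p(n-j)\log2 .$$
So $\rho_1=\mathrm{val}\cdot\log2$. An approximation to within $1/3$ bit would distinguish the two cases. ∎

### E. Proof of Theorem 5

Let $q^\star$ be given by (3) for the initial set $A$. The sets $B(\sigma_i)$ of a zero-error code are disjoint, and each has $Q^\star$-probability at least $q^\star$. Hence $M_n(A)\le1/q^\star$, which is the upper bound by Theorem 1.

For achievability we apply Elias's list-decoding argument [9] to strategies. By the minimax theorem, there is a distribution $\pi$ on strategies such that
$$\pi\{\sigma:y\in B(\sigma)\}\le q^\star\qquad\text{for every }y.$$
Draw $M=\lceil1/q^\star\rceil$ strategies independently from $\pi$, so that $Mq^\star\le2$. Put $J_n=\lceil n\log_2|\mathcal Y|\rceil+11$. A given $y$ lies in at least $J_n$ of the sets $B(\sigma_i)$ with probability at most
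$$\frac{2^{J_n}}{J_n!}\le\Big(\frac{2e}{J_n}\Big)^{J_n}\le2^{-J_n}<|\mathcal Y|^{-n}.$$
By the union bound, some choice of strategies leaves fewer than $J_n$ candidate messages for every output.

In case (b), there is a two-message zero-error code of some length $n_0$ that works from every channel state. The encoder knows the list of candidates through feedback. As in [7], [8], it identifies the true message by using the two-message code $\lceil\log_2J_n\rceil$ times.

For total length $n$, run the first stage for $n'=n-n_0\lceil\log_2J_n\rceil$ steps. By (10),
$$\log M_n(A)\ge\mathrm{PUT}_\infty(n',A)\ge\mathrm{PUT}_\infty(n,A)-O(\log n).$$
Equation (4) now follows from Theorem 4(a) and from Theorem 1 with $\alpha=1$.

To decide between (a) and (b), play the following game on pairs of subsets, starting at $(\Theta,\Theta)$. At $(A,A')$, the encoder picks inputs $x,x'$. The opponent must pick $y$ such that $g(A,x,y)$ and $g(A',x',y)$ are both defined, and these form the next position.

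A two-message zero-error code is exactly a rule that leaves the opponent without a move within a bounded number of rounds. Whether such a rule exists is a reachability question on a finite game graph, so it is decidable. Together with Theorem 4(a), this computes $C_{0F}$. ∎

### F. Proof of Theorem 6

By (6), each $\tilde V_t$ is integer-valued, nondecreasing, subadditive and unbounded. In particular, each $V_t$ is nondecreasing.

*A mechanism.* Maintain an interval $I\subset\{1,\dots,N\}$ that contains the current level, starting from $I=\{s_0\}$. Suppose $t+1$ steps remain. The sum $s+x$ lies in an interval of $|I|+a$ points inside $\{1,\dots,N+a\}$. Partition that interval into consecutive pieces of lengths at most $k_i$, where the $k_i$ attain $\tilde V_t(|I|+a)$.

If $s+x$ falls in the piece $J$, output $y=\max\{0,\max J-N\}$ and replace $I$ by $J-y$. Then $0\le y\le a$ and $J-y\subset\{1,\dots,N\}$. By induction, at most $V_n(1)$ sequences of pieces occur, and they determine the output. A deterministic mechanism with at most $V_n(1)$ outputs has $\mathcal L_\infty\le\log V_n(1)$.

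*A code.* Call a message *live* if its inputs are consistent with the outputs so far. Each live message has a level. Call the configuration *$t$-good* if every interval $I$ of levels contains at most $V_t(|I|)$ live messages.

Placing $V_n(1)$ messages at $s_0$ is $n$-good. A $0$-good configuration has at most one live message. It therefore suffices to choose inputs that turn a $(t+1)$-good configuration into a $t$-good one, whatever the output.

List the levels of the live messages as $s_1\le s_2\le\cdots$. Define
$$\omega(r)=\max\{\ell\ge0:\tilde V_t(\ell)\le r\},\qquad u_j=\max_{i\le j}\big[s_i+\omega(j-i)\big].$$
Then $\omega(0)=0$, so $u_j\ge s_j$. For $i\le j$, goodness gives
$$j-i+1\le V_{t+1}(s_j-s_i+1)=\tilde V_t(s_j-s_i+1+a).$$
Hence $\omega(j-i)\le s_j-s_i+a$, and so $u_j\le s_j+a$. Message $j$ may therefore use the input $u_j-s_j$.

Since $\tilde V_t$ is subadditive, $\omega$ is superadditive. Consequently
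$$u_j\ge u_i+\omega(j-i)\qquad\text{for }i\le j.$$
An interval containing $u_i,\dots,u_j$ thus has length $\ell>\omega(j-i)$, which means $j-i+1\le\tilde V_t(\ell)$.

An output $y$ translates all the $u_j$ by $-y$ and removes those outside $\{1,\dots,N\}$. Because $\tilde V_t\le V_t$ on $\{1,\dots,N\}$, the remaining configuration is $t$-good.

Combining the code, the converse in Appendix E, and the mechanism gives
$$V_n(1)\le M_n(s_0)\le e^{\mathrm{PUT}_\infty(n,s_0)}\le V_n(1).$$

*The rate for $a=1$.* Let $z=z(N)$. If $k,k'\ge1$ and $k+k'\le N+1$, monotonicity and convexity give $z^{-k}+z^{-k'}\ge1$. Equivalently,
$$z^k+z^{k'}\ge z^{k+k'},$$
with equality for the balanced split of $N+1$.

Apply the minimization in (6) to $v(k)=z^k$, with $2\le\ell\le N+1$. Shrinking the pieces until their total length is $\ell$, and then merging them, shows that the minimum is at least $z^\ell$. This value is attained by one piece if $\ell\le N$, and by the balanced split if $\ell=N+1$.

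Thus the recursion multiplies $v$ by $z$. It is monotone and homogeneous, and $z^{-N}v\le V_0\le z^{-1}v$. Hence $z^{n+1-N}\le V_n(1)\le z^n$.

*The rate for general $a$.* Write $V^{a,N}$ to display the parameters. Using only pieces whose lengths are multiples of $a$ gives, by induction,
$$V_t^{a,N}(ak)\le V_t^{1,\lfloor N/a\rfloor}(k).$$
In the other direction, $\sum_ik_i\ge k+a$ implies $\sum_i\lceil k_i/a\rceil\ge\lceil k/a\rceil+1$. By induction,
$$V_t^{a,N}(k)\ge V_t^{1,\lceil N/a\rceil}(\lceil k/a\rceil).$$
Taking $k=1$ in both inequalities, and using $V_t^{a,N}(1)\le V_t^{a,N}(a)$, proves the stated bounds on $\rho_\infty$. ∎
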